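# A Short Proof of Wand's $L_1$ Expansions in Fixed-design Kernel Regression

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Wand (1990) found the leading terms of the mean absolute error and the integrated mean absolute error of the Gasser–Müller regression estimator. We give a short, self-contained proof of both expansions. The normal approximation comes from one classical integral for $|x|$ and dominated convergence, in place of a bound of Berry–Esseen type. We assume asymptotically equal design cells, independent and identically distributed errors with finite variance, a continuous $p$th-order kernel of compact support, and a regression function with a continuous $p$th derivative. For the integrated error, boundary kernels bounded in $L_2$ are used wherever the kernel could overhang the interval. Wand's third-moment and Hölder conditions are not needed.

*Key words:* boundary kernel, characteristic function, Gasser–Müller estimator, mean absolute error, window width.

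## 1. Introduction

Suppose that we observe

$$Y_j=m(t_j)+\varepsilon_j,\qquad j=1,\ldots,n,$$

at fixed points $0\le t_1<\dots<t_n\le1$. The errors are independent, with a common distribution of mean zero and variance $\sigma^2\in(0,\infty)$. Choose cell boundaries $0=s_0\le\dots\le s_n=1$ with $t_j\in[s_{j-1},s_j]$. Gasser & Müller (1979) estimate $m(t)$ by

$$m_n(t;h)=\sum_{j=1}^n w_jY_j,\qquad w_j=\int_{J_j}K(u)\,du,\qquad J_j=\Big[\frac{t-s_j}{h},\frac{t-s_{j-1}}{h}\Big].$$

The intervals $J_j$ tile $[(t-1)/h,\,t/h]$. Throughout, the cells and the window width $h=h_n$ satisfy

$$\max_j|n(s_j-s_{j-1})-1|\to0,\qquad h\to0,\qquad nh\to\infty. \tag{1.1}$$

The kernel $K$ is continuous on $\mathbb R$ and vanishes outside $[-\tau,\tau]$. It has order $p\ge1$, meaning that $\int K=1$ and $\int u^kK(u)\,du=0$ for $0<k<p$. Put

$$\kappa_1=(-1)^p\int u^pK(u)\,du,\qquad \kappa_2=\Big(\int K^2\Big)^{1/2},\qquad b(t)=\frac{\kappa_1m^{(p)}(t)}{p!}.$$

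The two risks of interest are

$$\mathrm{MAE}\{m_n(t;h)\}=E|m_n(t;h)-m(t)|,\qquad \mathrm{IMAE}\{m_n(\cdot\,;h)\}=\int_0^1\mathrm{MAE}\{m_n(t;h)\}\,dt.$$

Wand (1990, theorems 1 and 2) expanded both, assuming also that $E|\varepsilon_1|^3<\infty$, that $K$ is Hölder continuous and that the first limit in (1.1) has a polynomial rate. His argument draws on:

- an extension to weighted sums of lemma 5.8 of Devroye & Györfi (1985), a bound of Berry–Esseen type;
- a further inequality from that book, lemma 5.14;
- the bias and variance expansions of Gasser & Müller (1979);
- separate expansions near the ends of $[0,1]$.

The $L_1$ Berry–Esseen theorem (see Goldstein, 2010) could replace the first item, but it is a substantial result and also needs third moments.

The purpose of this note is to prove both theorems without citing any of these results. The theorems call for no rate in the normal approximation, only for uniformity in the bias. On the Fourier side the bias is a factor of modulus one, so this uniformity is automatic. The integrated expansion then follows from the pointwise one by bounded convergence, with no expansion at the boundary.

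The tools are classical. The formula for absolute moments in terms of characteristic functions goes back at least to Hsu (1951); Lin & Hu (2018) give its history. Von Bahr (1965) and Brown (1970) used such formulae to study moments in the central limit theorem, and we borrow that idea. The limit (2.3) below is not new in itself, since it also follows from Lindeberg's theorem and uniform integrability, but we prove it directly. The bias calculation is essentially that of Gasser & Müller. Our contribution is the reduction of Wand's theorems to these few steps, under weaker conditions.

Section 2 treats MAE and section 3 treats IMAE.

## 2. Asymptotics of MAE

Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$, and let

$$\psi(u)=E|Z-u|=2u\Phi(u)+2\phi(u)-u.$$

By the symmetry of $Z$, Wand's leading term can be written in two ways:

$$A_n(t)=\frac{\kappa_2\sigma}{(nh)^{1/2}}\,\psi\Big\{\frac{(nh^{2p+1})^{1/2}\,b(t)}{\kappa_2\sigma}\Big\}=E\big|h^pb(t)+(nh)^{-1/2}\kappa_2\sigma Z\big|. \tag{2.1}$$

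The proofs of the theorems use only the second. Set $r_n=h^p+(nh)^{-1/2}$. Since $n^{-1}=(h/n)^{1/2}(nh)^{-1/2}=o(r_n)$, Wand's remainder $o(r_n)+O(n^{-1})$ is the same as $o(r_n)$.

**Theorem 1**

*Let the errors, the design, $h$ and $K$ be as in section 1. Fix $t\in(0,1)$, and suppose that $m^{(p)}$ exists near $t$ and is continuous at $t$. Then*

$$\mathrm{MAE}\{m_n(t;h)\}=A_n(t)+o(r_n).$$

*Proof.* Let $B_n(t)=Em_n(t;h)-m(t)$, $a_j=(nh)^{1/2}w_j$ and $X_n=\sum a_j\varepsilon_j$, so that

$$m_n(t;h)-m(t)=B_n(t)+(nh)^{-1/2}X_n.$$

It suffices to show that

$$B_n(t)=h^pb(t)+o(r_n) \tag{2.2}$$

and

$$\sup_{c\in\mathbb R}\big|\,E|c+X_n|-E|c+\kappa_2\sigma Z|\,\big|\to0. \tag{2.3}$$

Indeed, (2.3) with $c=(nh)^{1/2}B_n(t)$ shows that the MAE equals $E|B_n(t)+(nh)^{-1/2}\kappa_2\sigma Z|+o(r_n)$. By the triangle inequality, this expectation differs from (2.1) by at most $|B_n(t)-h^pb(t)|$. From now on $n$ is so large that the $J_j$ cover $[-\tau,\tau]$.

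*Proof of (2.2).* Near $t$ we have $|m'|\le L$ for some $L$. If $u\in J_j$, then $t_j$ and $t-hu$ lie in the same cell, so they differ by at most $\delta_n=\max_j(s_j-s_{j-1})=O(n^{-1})$. Hence, for large $n$,

$$
\begin{aligned}
B_n(t)&=\sum_j\int_{J_j}K(u)\{m(t_j)-m(t)\}\,du\\
&=\int K(u)\{m(t-hu)-m(t)\}\,du+R_n\\
&=\frac{(-h)^p}{p!}\int u^pK(u)\,m^{(p)}(\xi_u)\,du+R_n,\qquad |R_n|\le L\delta_n\int|K|.
\end{aligned} \tag{2.4}
$$

The last step uses Taylor's theorem and the vanishing moments of $K$, with $\xi_u$ between $t$ and $t-hu$. Now $m^{(p)}(\xi_u)\to m^{(p)}(t)$ uniformly for $|u|\le\tau$, and $R_n=o(r_n)$. This gives (2.2).

*Proof of (2.3).* By the mean value theorem, $w_j=|J_j|K(u_j)$ for some $u_j\in J_j$. By (1.1), $nh|J_j|\to1$ uniformly in $j$. Therefore

$$\max_j|a_j|=O\{(nh)^{-1/2}\}\to0,\qquad \sum_ja_j^2=\{1+o(1)\}\sum_j|J_j|K(u_j)^2\to\kappa_2^2,$$

the last sum being a Riemann sum whose mesh tends to zero. As $v\to0$,

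$$Ee^{iv\varepsilon_1}=1-\tfrac12\sigma^2v^2+o(v^2)=\exp\{-\tfrac12\sigma^2v^2+o(v^2)\}.$$

Put $v=a_jy$ and multiply over $j$. For each fixed $y$ we get

$$f_n(y):=Ee^{iyX_n}=\exp\Big[-\{\tfrac12\sigma^2+o(1)\}\,y^2\sum_ja_j^2\Big]\to f(y):=Ee^{iy\kappa_2\sigma Z}.$$

Next, rescaling the variable in $\int_0^\infty(1-\cos y)y^{-2}\,dy=\pi/2$ gives

$$|x|=\frac2\pi\int_0^\infty\frac{1-\cos xy}{y^2}\,dy.$$

Apply this to $x=c+X_n$ and to $x=c+\kappa_2\sigma Z$, take expectations by Tonelli's theorem, and subtract:

$$\big|\,E|c+X_n|-E|c+\kappa_2\sigma Z|\,\big|=\frac2\pi\Big|\int_0^\infty\frac{\operatorname{Re}[e^{icy}\{f(y)-f_n(y)\}]}{y^2}\,dy\Big|\le\frac2\pi\int_0^\infty\frac{|f_n(y)-f(y)|}{y^2}\,dy.$$

The right-hand side does not involve $c$, and its integrand tends to zero pointwise. Any $X$ of mean zero has $|Ee^{iyX}-1|\le\frac12y^2EX^2$, and $EX_n^2=\sigma^2\sum a_j^2$ is bounded. So the integrand is at most $\min(M,2y^{-2})$ for a constant $M$, and dominated convergence yields (2.3). □

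Unlike Wand, we do not require $m^{(p)}(t)\ne0$, and section 3 makes use of this. Under third moments Wand's argument also gives a rate in the normal approximation. That rate is not part of either theorem, and we do not obtain it.

Wand's optimal window width carries over to the present conditions. Let $g(\alpha)=2p\alpha\{\Phi(\alpha)-\frac12\}-\phi(\alpha)$. This function is even, negative at zero, and increases strictly to infinity with $|\alpha|$. Call its positive root $\alpha_p$.

**Corollary 1**

*In the setting of theorem 1, let $b(t)\neq0$ and $h=(v^2/n)^{1/(2p+1)}$ with $v>0$ fixed. Then $n^{p/(2p+1)}\mathrm{MAE}\{m_n(t;h)\}$ converges to*

$$G_t(v)=\kappa_2\sigma\,v^{-1/(2p+1)}\,\psi\{vb(t)/(\kappa_2\sigma)\},$$

*which is smallest at $v=\alpha_p\kappa_2\sigma/|b(t)|$.*

*Proof.* Substitute for $h$ in (2.1). Since $\psi'=2\Phi-1$,

$$G_t'(v)=\frac{2\kappa_2\sigma}{2p+1}\,v^{-1-1/(2p+1)}\,g\{vb(t)/(\kappa_2\sigma)\}, \tag{2.5}$$

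and this changes sign only at the stated value, from negative to positive. □

## 3. Asymptotics of IMAE

Near the ends of $[0,1]$ the kernel has to be modified. We estimate $m(t)$ with a $p$th-order kernel $K_{n,t}$ in place of $K$, and assume the following for all large $n$.

(K1) $K_{n,t}$ vanishes outside $[-\tau,\tau]\cap[(t-1)/h,\,t/h]$, and $K_{n,t}=K$ for $\tau h<t<1-\tau h$.

(K2) $\int K_{n,t}^2\le C$, where $C$ depends on neither $n$ nor $t$.

The MAE is taken to be measurable in $t$, as the definition of IMAE requires. The boundary kernels need not be continuous.

Wand uses a kernel $K_q$ supported on $[-\tau,q]$ at $t=qh$, $0\le q\le1$, and its reflection at $t=1-qh$. For $\tau\le1$ his scheme satisfies our conditions with $\tau$ replaced by $1$. Here we read his bound on $\int K_q^2$ as a bound over the whole support, which is how his proof uses it.

If the support of $K$ extends to $\tau>1$, his boundary strips must be understood to have width $\tau h$, as in (K1), because the expansion is otherwise false in general. With strips of width $h$ and $m\equiv1$, the bias at $t=qh$ is $-\int_q^\tau K$ for $1<q<\tau$. The IMAE is then at least a positive multiple of $h$, whereas $r_n=o(h)$ when $p\ge2$ and $h=n^{-1/(2p+1)}$.

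**Theorem 2**

*Let the errors, the design, $h$ and $K$ be as in section 1. Suppose that* (K1) *and* (K2) *hold and that $m^{(p)}$ is continuous on $[0,1]$. Then*

$$\mathrm{IMAE}\{m_n(\cdot\,;h)\}=\int_0^1A_n(t)\,dt+o(r_n).$$

*Proof.* Let $D_n(t)=[\mathrm{MAE}\{m_n(t;h)\}-A_n(t)]/r_n$. For fixed $t\in(0,1)$ we have $K_{n,t}=K$ eventually, so $D_n(t)\to0$ by theorem 1. By bounded convergence it remains to show that $D_n(t)=O(1)$ uniformly in $t$.

From (2.1), $0\le A_n(t)\le h^p\sup|b|+\kappa_2\sigma(nh)^{-1/2}=O(r_n)$. Also

$$\mathrm{MAE}\{m_n(t;h)\}\le|B_n(t)|+\sigma\Big(\sum_jw_j^2\Big)^{1/2}.$$

The Cauchy–Schwarz inequality and (K2) give

$$\sum_jw_j^2\le\sum_j|J_j|\int_{J_j}K_{n,t}^2\le\frac{C\delta_n}{h}=O\{(nh)^{-1}\},\qquad \int|K_{n,t}|\le(2\tau C)^{1/2}.$$

By (K1) the $J_j$ cover the support of $K_{n,t}$. So (2.4) holds for every $t$, with $K_{n,t}$ in place of $K$ and $L=\sup|m'|$, and

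$$|B_n(t)|\le(2\tau C)^{1/2}\Big\{\frac{(\tau h)^p}{p!}\sup|m^{(p)}|+L\delta_n\Big\}=O(r_n).$$

None of these bounds depends on $t$. □

Wand's globally optimal window width also carries over.

**Corollary 2**

*In the setting of theorem 2, let $b\not\equiv0$ and $h=(v^2/n)^{1/(2p+1)}$ with $v>0$ fixed. Then $n^{p/(2p+1)}\mathrm{IMAE}\{m_n(\cdot\,;h)\}$ converges to $\int_0^1G_t(v)\,dt$. This limit is smallest at the unique positive root $v$ of*

$$\int_0^1g\{vb(t)/(\kappa_2\sigma)\}\,dt=0.$$

*Proof.* Substitute for $h$ in theorem 2. By (2.5), the derivative of the limit has the sign of the displayed integral. That integral is negative at $v=0$ and increases continuously and strictly to infinity. □
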